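# Differential Privacy via Arbitrary Permutation Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In the group shuffle model of Abouei and Canonne, messages are permuted only within prescribed groups of users. With one message per user, this amounts to applying a random element of one particular subgroup of the symmetric group. We ask what privacy the other subgroups provide.

We answer this question for every permutation group $G$, up to polylogarithmic factors. The only source of privacy amplification is a *bundle shuffle* contained in $G$, which permutes $m$ bundles of $r$ messages as rigid units. We give a formula for the resulting privacy, with matching upper and lower bounds. We also determine the optimal error of single-message binary summation under every $G$: for this task, a bundle shuffle is worth an ordinary group of $m^{1/r}$ users. The lower bounds use the group theory behind Babai's graph isomorphism algorithm.

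## 1 Introduction

Randomly permuting locally private messages makes them much more private [4, 6, 9]. For a uniform permutation of all $n$ messages, this amplification is now well understood [10, 17]. Since a uniform permutation can be hard to implement, Abouei and Canonne [1] proposed splitting the users into $k$ groups and shuffling each group separately. They showed that this amplifies privacy by a factor of about $\sqrt{k/n}$.

Their model is a "group shuffle" in a second sense: its permutations form the subgroup $S_{n/k}\times\dots\times S_{n/k}$ of $S_n$. Small changes to the model lead to other subgroups. We could hide which output came from which group, or let several shufflers share one permutation. Cryptographers have also built verifiable shuffles restricted to rotations [7] and to the automorphisms of a hypergraph [18]. More generally, any cascade of mixers with a restricted set of moves stays inside the subgroup that those moves generate. So it is natural to ask: *which permutation groups amplify privacy, and by how much?*

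The obvious guesses fail. A random rotation sends each message to a uniformly random position, yet it gives almost no amplification. On the other hand, a group can amplify well without being able to swap any two messages on their own. We show that the answer is governed by the bundle shuffles that the group contains. This classifies all groups, both for amplification (Theorem 1) and for binary summation (Theorem 2).

Earlier results on non-uniform shufflers give sufficient conditions or treat specific designs. Differentially oblivious shufflers [12, 19] and imperfect shufflers [11] amplify privacy, but no proper subgroup of $S_n$ meets either definition. Meehan et al. [16] study partial shuffling under a different privacy notion. The closest work to ours is that of Balle, Bell and Gascón [3], who prove both amplification and a limit on it for a shuffler that alternates between rows and columns. To our knowledge, general permutation groups have not been analyzed before.

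**Organization.** Section 2 defines the model and bundle shuffles. Section 3 states the amplification theorem, and Section 4 treats binary summation and gives examples. Section 5 lists open questions. Complete proofs are in the appendices.

## 2 Our model

There are $n\ge4$ users. As in [1], they share one randomizer $\mathcal R\colon\mathcal X\to\mathcal Y$, and privacy must hold for every value of the public randomness. Each user $u$ sends a single message $y_u\sim\mathcal R(x_u)$ from a countable set $\mathcal Y$.

**Definition 1** ($G$-shuffle privacy). *Let $G\le S_n$. The $G$-shuffler draws a uniform $g\in G$ and outputs the vector that has $y_u$ in position $g(u)$. We say that $\mathcal R$ is $(\varepsilon,\delta)$-private for user $i$ under $G$ if this vector satisfies the $(\varepsilon,\delta)$-differential privacy inequality for all pairs of datasets that differ only at $i$. A protocol is private under $G$ if its randomizer is private for every user.*

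**Remark 1.** The trivial group gives the local model (LDP), $S_n$ gives the shuffle model, and $(S_{n/k})^k$ gives the model of [1]. The output is a randomized function of the $G$-orbit of $y$, so it suffices to check privacy on $G$-invariant events. Any data-independent shuffler whose permutations lie in $G$ can be post-processed into the $G$-shuffler. Our lower bounds therefore apply to all such shufflers.

**Definition 2** (Bundle shuffle). *Let $m\ge5$ and $r\ge1$, and let $u_{a,t}$, for $a\in[m]$ and $t\in[r]$, be distinct users. The associated $(m,r)$-bundle shuffle is the group of permutations*
$$u_{a,t}\mapsto u_{\sigma(a),t},\qquad \sigma\in A_m,$$
*that fix all other users. Here $A_m$ is the alternating group. The sets $\{u_{a,1},\dots,u_{a,r}\}$ are the bundles. We write $\mathcal B(G,i)$ for the set of pairs $(m,r)$ such that $G$ contains an $(m,r)$-bundle shuffle that moves $i$.*

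## 3 Relation to the group shuffle model

Fix a local privacy parameter $\varepsilon_L>0$ and $0<\delta\le1/n$. Put
$$p=\frac1{1+e^{\varepsilon_L}},\qquad \theta=1-2p,\qquad L=\frac{\ln(n/\delta)}{\theta}.$$
*Randomized response* flips its input bit with probability $p$. The likelihood ratio of $r$ randomized responses is
$$\Lambda=e^{\varepsilon_L(2J-r)},\qquad J\sim\mathrm{Bin}(r,1-p).$$
Define its upper quantile and truncated mean by
$$\tau_r=\min\{t:\Pr[\Lambda>t]\le\delta\},\qquad v_r=\mathbb E\min(\Lambda,\tau_r),$$
and set
$$\varphi(m,r)=\sqrt{\frac{v_r}{m}}+\frac{\tau_r}{m},\qquad 
\Phi(G,i)=\min\Big(\{1\}\cup\{\varphi(m,r):(m,r)\in\mathcal B(G,i)\}\Big).$$
Since $\Pr[J\ge r/2]\ge1/2$, we always have
$$\tau_r\ge1\qquad\text{and}\qquad\varphi(m,r)\ge1/n\ge\delta. \tag{1}$$

**Theorem 1.** *There is an absolute constant $C\ge1$ such that the following holds for every $G\le S_n$ and every user $i$, with $\Phi=\Phi(G,i)$.*

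*(a) If $\Phi\ln(1/\delta)\le1/C$, then every $\varepsilon_L$-LDP randomizer is $\big(C\theta\,\Phi\ln(1/\delta),\,C\delta\big)$-private for $i$ under $G$.*

*(b) Randomized response is not $(\Phi/L^C,\ \delta/L^C)$-private for $i$ under $G$.*

If $\varepsilon_L\ge1/\mathrm{polylog}(n)$ and $\delta\ge1/\mathrm{poly}(n)$, the two parts match up to polylogarithmic factors in both parameters. When the hypothesis of (a) fails, (b) says that $G$ cannot bring the worst-case privacy loss below $1/\mathrm{polylog}(n)$. Up to these factors, *a group protects each user as well as its best bundle shuffle does, and randomized response is a worst-case randomizer for every group.*

**Reading the formula.** We have $v_r\le\tau_r\le e^{r\varepsilon_L}$. Taking $(m,r)=(n/k,1)$ recovers [1, Theorem 3] up to logarithmic factors. Longer bundles give amplification that the group shuffle model does not capture. For example, $r\le(\ln m)/(2\varepsilon_L)$ still yields $\varphi\le2m^{-1/4}$.

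*Proof idea.* For (a), an identity based on 3-cycles spreads the influence of user $i$ over all the bundles. For (b), the attacker writes a pattern into the other users' inputs and uses it to locate a small block of messages that contains that of user $i$. This succeeds unless some subgroup acts on many small blocks as a full alternating group. In that case, the attacker marks all users whose movement is tied to the block of $i$. If there are many of them, they reveal where the block went. If there are few, Babai's Unaffected Stabilizer Theorem shows that they form a bundle of a bundle shuffle in $G$. The attacker can then recover the unordered list of bundle sums. □

## 4 The case of binary summation

Now each user holds a bit, and the analyzer estimates the sum. We measure the mean squared error (MSE) on the worst-case input. The randomizer is arbitrary and need not be locally private. Define the *effective group size*
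$$\mu(G)=\min_{i}\ \max\Big(\{1\}\cup\{m^{1/r}:(m,r)\in\mathcal B(G,i)\}\Big).$$

**Theorem 2.** *Let $G\le S_n$, $0<\varepsilon\le1$ and $0<\delta\le1/n$. The optimal MSE of a single-message protocol for binary summation that is $(\varepsilon,\delta)$-private under $G$ is*
$$\Omega\left(\frac{n}{\mu(G)\ln^{11}n}\right)\qquad\text{and}\qquad O\left(\frac{n\ln^2(1/\delta)}{\mu(G)\,\varepsilon^2}\right).$$

For constant $\varepsilon$ and $\delta=1/\mathrm{poly}(n)$, the error is $\tilde\Theta(n/\mu(G))$. Thus $n/\mu(G)$ plays the role of the number of groups in [1].

**Corollary 3.** *Let $\varepsilon\le1$ be constant and $1/\mathrm{poly}(n)\le\delta\le1/n$. In items 1 and 2, there are $k$ groups of $m=n/k\ge5$ users.*

1. *If the $k$ shufflers all use the same uniform permutation, the optimal MSE is $\tilde\Theta(n/m^{1/k})$. For $k=2$ it is already $\tilde\Theta(\sqrt n)$.*
2. *If the shufflers are independent and their $k\ge5$ outputs are then shuffled as units, the optimal MSE is $\tilde\Theta\big(n/\max(m,k^{1/m})\big)$.*
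3. *If $G$ is solvable, or is primitive and does not contain $A_n$, the optimal MSE is $\tilde\Theta(n)$, as in the local model. Moreover, randomized response is not $(L^{-C},L^{-C})$-private for any user.*

Item 3 covers rotations, affine and projective groups, and the automorphisms of a complete binary tree.

## 5 Discussion and future work

With one message per user, and up to polylogarithmic factors, the group shuffle model needs only one generalization to describe what all permutation groups can do: messages may travel in short bundles. Several questions remain.

- We did not optimize the logarithmic factors. Can the loss in Theorem 1(b) be made independent of $n$?
- The results of Babai and Maróti that we use depend on the classification of finite simple groups. Is there a direct probabilistic proof?
- What replaces bundle shuffles when users send several messages and $G$ acts on the message slots?

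# Appendices

## A Proof of Theorem 1(a)

The comparison with randomized response below follows [14]. Truncating likelihood ratios is a standard device from channel resolvability [13].

Take a bundle shuffle in $G$ that moves $i$ and has $\varphi(m,r)=\Phi$. Number the bundles so that $i$ is in the first, and write $\tau=\tau_r$ and $v=v_r$. Fix two datasets that differ only at $i$, and let $\Pr_0$ and $\Pr_1$ be the corresponding laws of the messages.

Let $Y_a\in\mathcal Y^r$ be the tuple of messages of bundle $a$. The law of $Y_1$ is $P_0$ or $P_1$, and for $a\ge2$ the law of $Y_a$ is some $Q_a$. These laws have a common support. Put
$$P=\frac{P_0+P_1}{2},\qquad s=\frac{P_1-P_0}{P_1+P_0}.$$
Then $P$ is a product measure, $|s|\le\theta$, and $s$ has mean zero under $P$. Expectations over the messages are taken with $Y_1\sim P$. For a $G$-invariant event $F$, identified with its indicator,
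$$\textstyle\Pr_1[F]-\Pr_0[F]=2\,\mathbb E[F\,s(Y_1)]. \tag{2}$$

**Likelihood ratios.** For $a\ge2$ let $\ell_a=P(Y_a)/Q_a(Y_a)$ and $\bar\ell_a=\min(\ell_a,\tau)$. The variable $\ell_a$ is a product of $r$ independent mean-one factors with values in $[e^{-\varepsilon_L},e^{\varepsilon_L}]$. For convex $f$, replacing a factor by the mean-one variable supported on the two endpoints cannot decrease $\mathbb Ef(\ell_a)$. Replacing all $r$ factors gives
$$\mathbb Ef(\ell_a)\le\mathbb E[f(\Lambda)/\Lambda].$$
Apply this to $f(z)=(z-\tau)_+$, and to the convex function $f(z)=z^2-(z-\tau)_+^2$, which lies between $\min(z,\tau)^2$ and $2z\min(z,\tau)$. We obtain
$$\mathbb E[\ell_a-\bar\ell_a]\le\delta,\qquad \mathbb E\bar\ell_a^{\,2}\le2v. \tag{3}$$

**The identity.** Let $a,b\ge2$ be distinct. Weighting by $\ell_a\ell_b$ makes $Y_1,Y_a,Y_b$ independent with law $P$. Since $F$ is invariant under cycling these three tuples,
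$$\mathbb E[F\,s(Y_1)\ell_a\ell_b]=\mathbb E[F\,s(Y_a)\ell_a\ell_b].$$
Choose disjoint sets $I,I'\subseteq\{2,\dots,m\}$ of size $h=\lfloor(m-1)/2\rfloor\ge m/3$, and let
$$U=\frac1h\sum_{a\in I}\ell_a,\qquad S=\frac1h\sum_{a\in I}s(Y_a)\ell_a,\qquad V=\frac1h\sum_{b\in I'}\ell_b.$$
Averaging the identity over $I\times I'$ gives
$$\mathbb E[F\,s(Y_1)]=\mathbb E[FW],\qquad\text{where } W=s(Y_1)(1-UV)+SV. \tag{4}$$

**Concentration.** Define $\bar U,\bar S,\bar V,\bar W$ in the same way from the $\bar\ell_a$. The difference $W-\bar W$ is the average of $(s(Y_a)-s(Y_1))(\ell_a\ell_b-\bar\ell_a\bar\ell_b)$ over $I\times I'$. By (3), $\mathbb E|W-\bar W|\le4\delta$.

Each of $\bar U$, $\bar V$ and $\bar S/\theta$ is an average of $h$ independent terms that are bounded by $\tau$ and have second moment at most $2v$. Their means are within $\delta$ of $1$, $1$ and $0$ respectively. By Bernstein's inequality and (1), with probability at least $1-\delta^2$ all three are within $\eta=O(\Phi\ln(1/\delta))$ of these values. Taking $C$ large ensures $\eta\le1/10$. On this event, $|\bar W|\le\kappa:=5\theta\eta$.

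We always have $|\bar W|\le1+2\bar U\bar V$. The variables $\bar U$ and $\bar V$ are independent, with second moments at most $1+2v/h\le7$, so $(\mathbb E\bar W^2)^{1/2}\le15$. By Cauchy–Schwarz, the exceptional event contributes at most $15\delta$ to $\mathbb E|\bar W|$. Combining this with (2) and (4),
$$\textstyle\Pr_1[F]-\Pr_0[F]\le\kappa\,(\Pr_0[F]+\Pr_1[F])+38\delta.$$
Since $\kappa\le1/2$, this gives $\Pr_1[F]\le e^{4\kappa}\Pr_0[F]+76\delta$. Remark 1 completes the proof. □

## B A dichotomy for permutation groups

### B.1 Statement and tools

Throughout this appendix the users run randomized response, and $g$ denotes the shuffler's permutation. Let $C_0$ be a sufficiently large absolute constant, and put
$$K=\lceil C_0\,\theta^{-2}\ln(n/\delta)\rceil.$$

Call user $i$ *exposed* if there are a set $E\ni i$ of at most $K^{11}$ users, inputs for the users other than $i$, and a randomized rule that guesses $g(E)$ from the output, such that the rule's failure probabilities for $x_i=0$ and $x_i=1$ sum to at most $\theta/(20|E|)$. By averaging, it is enough to achieve this with random inputs that are known to the rule.

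**Proposition 4.** *For every $G\le S_n$ and every user $i$, at least one of the following holds.*

*(i) User $i$ is exposed.*

*(ii) There is a pair $(m,r)\in\mathcal B(G,i)$ with $r<2K$ and $m>K^{10}$ that has the following property. For suitable inputs of the other users, one can recover from the output the multiset of bundle sums $\{J_1,\dots,J_m\}$, with failure probability at most $\delta/n$ for each value of $x_i$. The $J_a$ are independent, $J_a\sim\mathrm{Bin}(r,p)$ for $a\ge2$, and $J_1$ is the message of user $i$ plus an independent $\mathrm{Bin}(r-1,1-p)$ variable.*

*If $G$ is primitive and does not contain $A_n$, then (i) holds.*

We use three results from permutation group theory. We write $X_u$ for the stabilizer of a point $u$ in a group $X$.

**Theorem 5** (Maróti [15, Corollary 1.1]). *A primitive subgroup of $S_m$ that does not contain $A_m$ has order less than $50\,m^{\sqrt m}$.*

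**Theorem 6** (Jordan–Liebeck; a case of [8, Theorem 5.2A]). *Let $m\ge10$ and $1\le t\le m/4$. If $X\le A_m$ has index less than $\binom mt$, then there is a set $T\subseteq[m]$ with $|T|<t$ such that $X$ preserves $T$ and contains $\mathrm{Alt}([m]\setminus T)$.*

**Theorem 7** (Babai's Unaffected Stabilizer Theorem [2, Theorem 1.3.1(a)]). *Let $X\le S_n$, and let $\psi\colon X\to A_d$ be a surjective homomorphism with $d>\max(8,2+\log_2n)$. Call a point $u$ unaffected if $\psi(X_u)=A_d$. Then the pointwise stabilizer of the set of unaffected points also maps onto $A_d$.*

The *score* of a set of output positions is $(f-p)/\theta$, where $f$ is the fraction of ones in those positions. Hoeffding's inequality and the bound $4n^2e^{-\theta^2K/50}\le\delta/n$ give the following.

**Fact 8.** *Suppose the inputs are independent. Fix at most $2n^2$ sets of users, each of size at least $K$. With probability at least $1-\delta/n$, for each such set $Z$, the score of $g(Z)$ is within $1/10$ of the expected average input on $Z$.*

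### B.2 Proof of Proposition 4

If the orbit of $i$ has at most $K^{11}$ points, then $i$ is exposed, with $E$ equal to the orbit. Assume from now on that the orbit is larger. Then $n>K^{11}$, so a failure probability of $\delta/n$ for each value of $x_i$ is small enough to expose $i$.

Recall that a *block* is a nonempty subset of the orbit whose $G$-translates are pairwise equal or disjoint. Let $B$ be minimal among the blocks that contain $i$ and have size at least $K$. Let $B_1$ be maximal among the blocks with $i\in B_1\subsetneq B$. Then $|B_1|<K$, and $B$ is partitioned into translates $B_1,\dots,B_m$ of $B_1$. The setwise stabilizer $N$ of $B$ acts on these parts through a homomorphism $\pi\colon N\to S_m$. The image of $\pi$ is primitive because $B_1$ is maximal.

Suppose $m\le K^{10}$. Give input 1 to $B\setminus\{i\}$ and input 0 to the users outside $B$. By Fact 8, $g(B)$ is the translate of $B$ with the highest score, so $i$ is exposed with $E=B$. We may therefore assume $m>K^{10}$.

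Once a rule has found $g(B)$, it can choose $g_0\in G$ with $g_0(B)=g(B)$ and undo $g_0$. It then sees the messages permuted by $g'=g_0^{-1}g\in N$. To find $g(B_1)$, it only needs the index $\pi(g')(1)$.

**Case 1: $\pi(N)$ does not contain $A_m$.**

Draw independent uniform signs $c_1,\dots,c_m$. Give the users of $B_a\setminus\{i\}$ the input $(1+c_a)/2$, and give the users outside $B$ the input 0. Except with probability $1/m$, the average input on $B$ is at least $1/3$. Fact 8, applied conditionally on $c$, then identifies $g(B)$ as the translate with the highest score.

After undoing $g_0$, the rule picks a uniform position in each part, reads its message as a sign, and flips that sign with probability $1/4$. Call the resulting signs $z'_1,\dots,z'_m$. The rule chooses $\rho\in\pi(N)$ to maximize $\sum_ac_az'_{\rho(a)}$, breaking ties uniformly, and guesses the index $\rho(1)$.

For the analysis, let $z_a$ be the sign obtained in this way from the messages of the users in $B_a$. When $g(B)$ has been found, $\hat\sigma=\pi(g')^{-1}\rho$ is a uniformly chosen maximizer over $\pi(N)$ of
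$$M(\sigma)=\sum_ac_az_{\sigma(a)},$$
and the guess is correct if $\hat\sigma(1)=1$. It remains to bound the probability that such a maximizer moves 1.

Consider first the symmetric experiment in which $x_i=(1+c_1)/2$ as well. The pairs $(c_a,z_a)$ are then i.i.d., and $\mathbb EM(\sigma)=\theta\,\mathrm{fix}(\sigma)/2$, where $\mathrm{fix}$ counts fixed points. Changing one pair changes $M(\sigma)$ by at most 4. By McDiarmid's inequality and Theorem 5, every $M(\sigma)$ is within $m^{4/5}$ of its mean, except with probability
$$100\,m^{\sqrt m}\exp(-m^{3/5}/8)\le1/m.$$
On this event, comparison with the identity shows that $\hat\sigma$ moves at most $4m^{4/5}/\theta$ indices. The law of $\hat\sigma$ is invariant under conjugation by the transitive group $\pi(N)$, so every index is equally likely to be moved. Hence $\Pr[\hat\sigma(1)\ne1]\le5m^{-1/5}/\theta$.

Now fix $x_i$ to either value. Given $c$, this affects only the law of $z_1$, which always takes each sign with probability between $1/4$ and $3/4$. So the last bound grows by a factor of at most 3. The two failure probabilities sum to at most
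$$2\left(\frac{15}{\theta m^{1/5}}+\frac1m+\frac\delta n\right)\le\frac{34}{\theta K^2}\le\frac{\theta}{20K}.$$
Thus $i$ is exposed with $E=B_1$.

If $G$ is primitive, then $B=[n]$, $B_1=\{i\}$ and $\pi(N)=G$. So we have also proved the last sentence of the proposition.

**Case 2: $\pi(N)$ contains $A_m$.**

We attach a set of indices to every user, as in [2, Section 8]. Let $N^\circ=\pi^{-1}(A_m)$. For each $u\in[n]$, the group $\pi(N^\circ_u)$ has index at most $n<\binom m{\lfloor m/4\rfloor}$ in $A_m$. Let $T(u)$ be the set given by Theorem 6. It is unique, because its complement is the only orbit of $\pi(N_u^\circ)$ of size greater than $m/2$. Since $N^\circ$ is normal in $N$,
$$T(f(u))=\pi(f)\big(T(u)\big)\qquad\text{for all } f\in N. \tag{5}$$

Define $D_a=\{u:a\in T(u)\}$. By (5), $N$ permutes the sets $D_a$ according to $\pi$, so they have a common size $r$. Also by (5), if $|T(u)|=t$, then every $t$-subset of $[m]$ equals $T(u')$ for some $u'$ in the $N$-orbit of $u$.

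If $u\in B_a$, then $\pi(N_u^\circ)$ fixes $a$, so $a\in T(u)$. As $|B|<mK<\binom m2$, we must have $T(u)=\{a\}$. Hence $D_a\cap B=B_a$, and in particular $i\in D_1$.

**Case 2a: some user has $|T(u)|\ge2$, or $r\ge2K$.**

For $a\ne b$, put $D_{ab}=D_a\setminus(D_b\cup B)$. Each of these sets has at least $K$ points. Indeed, if $|T(u)|=t\ge2$ for some $u$, then $|D_{ab}|\ge\binom{m-2}{t-1}\ge m-2$. Otherwise the $D_a$ are disjoint, and $|D_{ab}|=r-|B_1|>K$.

Give input 1 to $B\setminus\{i\}$, independent uniform bits to $D_1\setminus B$, and input 0 to the users outside $B\cup D_1$. Apply Fact 8 to the translates of $B$ and to the sets $D_{ab}$.

Every translate other than $B$ has expected average input at most $1/2$, so the highest score identifies $g(B)$. Undo $g_0$ and let $a^*=\pi(g')(1)$. For every $b\ne a^*$, the set of positions $D_{a^*b}$ has score at least $0.4$. For every $a\ne a^*$, the set $D_{aa^*}$ has score at most $0.1$. These facts determine $a^*$, so $i$ is exposed with $E=B_1$.

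**Case 2b: the $D_a$ are disjoint and $r<2K$.**

*Constructing the bundle shuffle.* Let $\Delta\subseteq[m]$ have size at least $m/2$, and write $D_\Delta=\bigcup_{a\in\Delta}D_a$. If $u\notin D_\Delta$, then $T(u)$ is disjoint from $\Delta$, so $\pi(N_u^\circ)\supseteq\mathrm{Alt}(\Delta)$. Thus $u$ is unaffected for the map $\pi^{-1}(\mathrm{Alt}(\Delta))\to\mathrm{Alt}(\Delta)$. By Theorem 7,

$(*)$ every element of $\mathrm{Alt}(\Delta)$ equals $\pi(f)$ for some $f\in N$ that fixes all users outside $D_\Delta$.

We now use the classical commutator trick that underlies Bochert's theorem (see [8]). Choose two such sets $\Delta\ni2$ and $\Delta'\ni3$ with $\Delta\cap\Delta'=\{1\}$. By $(*)$, there is an $f\in N$ supported on $D_\Delta$ with $f(D_1)=D_2$, and an $f'\in N$ supported on $D_{\Delta'}$ with $f'(D_1)=D_3$. Their supports meet exactly in $D_1$, and each of them moves $D_1$ entirely off itself. Composing from right to left and evaluating on each user gives
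$$w:=ff'f^{-1}f'^{-1}=\prod_{u\in D_1}\big(u\ \ f(u)\ \ f'(u)\big).$$

For each $a\ge3$, apply $(*)$ to $[m]\setminus\{1,2\}$ to get an $f_a\in N$ that fixes $D_1\cup D_2$ pointwise and maps $D_3$ to $D_a$. Enumerate $D_1=\{u_{1,1},\dots,u_{1,r}\}$, and set $u_{2,t}=f(u_{1,t})$ and $u_{a,t}=f_af'(u_{1,t})$ for $a\ge3$. Then
$$f_awf_a^{-1}=\prod_{t=1}^r(u_{1,t}\ \ u_{2,t}\ \ u_{a,t}).$$
The 3-cycles $(1\ 2\ a)$ generate $A_m$. So these elements generate an $(m,r)$-bundle shuffle $H\le G$ with bundles $D_1,\dots,D_m$.

*Translates of the bundles.* Let $D=\bigcup_aD_a$. We claim that if $\gamma\in G$ and $\gamma(D)$ meets $D$, then $\gamma$ permutes the bundles.

The group $H'=\gamma H\gamma^{-1}$ is generated by elements that move only $3r<|B|$ points. Each of them fixes a point of the block $B$, and hence lies in $N$. Therefore $H'$ permutes the sets $D_a$.

Take $u\in\gamma(D)\cap D_a$. Its $H'$-orbit has $m>r$ points, so the setwise stabilizer of $D_a$ in $H'$ is a proper subgroup. This subgroup contains the maximal subgroup $H'_u\cong A_{m-1}$, so it equals $H'_u$. Every $u'\in D_a$ thus satisfies $H'_{u'}\le H'_u$, which forces $u'$ to lie in the same bundle of $H'$ as u. Comparing sizes, $D_a$ is a bundle of $H'$. Since $H'$ is transitive on its bundles, all of them are among $D_1,\dots,D_m$. This proves the claim.

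*Recovering the sums.* By the claim, distinct translates of $D$ are disjoint, and each has a well-defined partition into translated bundles. Give input 0 to $D\setminus D_1$ and input 1 to all other users except $i$. The average input is at most $1/m$ on $D$ and equals 1 on every other translate. By Fact 8, $g(D)$ is the translate with the lowest score, except with probability $\delta/n$. Counting the ones in each of its bundles gives (ii). □

## C Proof of Theorem 1(b)

We have $K=O(L^2)$ and $L>2$, so $K^{12}\le L^C$ for large $C$. It therefore suffices to rule out $(\varepsilon',\delta')$-privacy for $\varepsilon'=\Phi/K^{12}$ and $\delta'=\delta/K^{12}$. Assume that it holds. We will use $e^{\varepsilon'}-1\le2\varepsilon'$ and $\theta\ge K^{-1/2}$. The implied constants below do not depend on $C_0$.

**Alternative (i).** The number of ones sent by $E\setminus\{i\}$ takes some value $t$ with probability at least $1/|E|$. Test whether the guess for $g(E)$ contains more than $t$ ones. Changing $x_i$ from 0 to 1 raises the acceptance probability by at least
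$$\frac\theta{|E|}-\frac{\theta}{20|E|}\ge\frac{\theta}{2K^{11}}.$$
Privacy bounds this increase by $2\varepsilon'+\delta'\le3/K^{12}$, a contradiction.

**Alternative (ii).** Write $\tau=\tau_r$, $v=v_r$ and $\varphi=\varphi(m,r)$, so that $\Phi\le\min(1,\varphi)$. Let
$$p_j=\Pr[J=j],\qquad q_j=\Pr[\mathrm{Bin}(r,p)=j],\qquad\lambda_j=p_j/q_j=e^{\varepsilon_L(2j-r)}.$$
Then $\tau=\lambda_{j^*}$ for some $j^*\ge r/2$. The sequence $q_j$ is decreasing for $j\ge r/2$.

*The tests.* Fix an integer $j$ with $r/2\le j\le r$. The number of indices $a\ge2$ with $J_a\ge j$ is binomial, with mean at most $rmq_j$. By Chebyshev's inequality, it takes some value $t$ with probability $\Omega(1/\sqrt{1+rmq_j})$. Test whether more than $t$ of the $m$ bundle sums are at least $j$.

Changing $x_i$ from 0 to 1 raises $\Pr[J_1\ge j]$ by
$$\theta\Pr[\mathrm{Bin}(r-1,1-p)=j-1]=\frac{\theta jp_j}{r(1-p)}\ge\frac{\theta p_j}2.$$
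On the true sums, the test accepts with probability at most $rmq_j+\Pr[J\ge j]$. Allowing for failure of the recovery, privacy implies that, for an absolute constant $c>0$,
$$\frac{c\,\theta p_j}{\sqrt{1+rmq_j}}\le\varepsilon'\min\{1,\ rmq_j+\Pr[J\ge j]\}+\delta'', \tag{6}$$
where $\delta''=\delta'+4\delta/n\le5\delta/K^{10}$.

*Two estimates.* First,
$$\delta<\Pr[J\ge j^*]\le4rp_{j^*}. \tag{7}$$
The left inequality holds by the minimality of $\tau$. The right one is clear if $p_j\le p_{j^*}$ for all $j>j^*$. Otherwise, unimodality gives $p_j\le p_{j^*}$ for all $j\le j^*$. Then $(r+1)p_{j^*}\ge1-\delta\ge1/2$, so $4rp_{j^*}\ge1$.

Second, let $j_0$ maximize $p_j\lambda_j$ over $r/2\le j\le j^*$. The outcomes $J<r/2$ contribute at most $1/2$ to $v$, and the remaining outcomes contribute at least $1/2$. Together with (7), this gives
$$v\le2\Big(\sum_{r/2\le j<j^*}p_j\lambda_j+\tau\Pr[J\ge j^*]\Big)\le10r\,p_{j_0}\lambda_{j_0}. \tag{8}$$

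*Choosing the test.* At least one of the following holds:

- (A) $mq_{j_0}\ge1$ and $\sqrt{v/m}\ge\varphi/2$;
- (B) $mq_{j^*}<1$ and $\tau/m\ge\varphi/(5\sqrt r)$.

Indeed, suppose $mq_{j^*}\ge1$. Then $mq_{j_0}\ge1$ and $(\tau/m)^2\le p_{j^*}\tau/m\le v/m$, which gives (A). Now suppose that $mq_{j^*}<1$ and (A) fails. If $\sqrt{v/m}<\varphi/2$, then $\tau/m>\varphi/2$. If instead $mq_{j_0}<1$, then (8) gives $v/m\le10rq_{j_0}\lambda_{j_0}^2/m\le10r(\tau/m)^2$. In both cases (B) holds.

Under (A), take $j=j_0$ in (6). By (8), the left side is at least
$$c\,\theta\sqrt{\frac{p_{j_0}\lambda_{j_0}}{2rm}}=\Omega(\theta\varphi/r)=\Omega(\varphi/K^{3/2}).$$
By (1), the right side is at most $6\varphi/K^{10}$. This is a contradiction.

Under (B), take $j=j^*$. The left side of (6) is $\Omega(\theta p_{j^*}/\sqrt r)=\Omega(p_{j^*}/K)$. By (7), the right side is at most
$$\varepsilon'\,rp_{j^*}\Big(\frac m\tau+4\Big)+\frac{20rp_{j^*}}{K^{10}}=O(p_{j^*}/K^9),$$
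since $\varepsilon'm/\tau\le5\sqrt r/K^{12}$. This is again a contradiction. □

## D Proofs for binary summation

### D.1 Proof of Theorem 2

Write $\mu=\mu(G)$.

**Upper bound.** Debiased randomized response has MSE $np(1-p)/\theta^2\le n/(\theta^2e^{\varepsilon_L})$. Put $\lambda=(4C\ln(C/\delta))^2$. If $\mu<\lambda$, take $\varepsilon_L=\varepsilon$. This is private without any shuffling, and its MSE is $O(n/\varepsilon^2)=O(n\lambda/(\mu\varepsilon^2))$.

Otherwise, choose $\varepsilon_L$ so that $\theta^2e^{\varepsilon_L}=\varepsilon^2\mu/\lambda$, which gives the claimed MSE. Since either $e^{\varepsilon_L}\le3$ or $\theta\ge1/2$, we have $e^{\varepsilon_L}/\mu\le4/\lambda\le1$. Every user $i$ has a pair $(m,r)\in\mathcal B(G,i)$ with $m\ge\mu^r$. For this pair,
$$\frac{v_r}m\le\frac{\tau_r}m\le\Big(\frac{e^{\varepsilon_L}}\mu\Big)^r\le\frac{e^{\varepsilon_L}}\mu,$$
whichever value of $\delta$ is used to define $\tau_r$. Hence $\Phi\le4/\sqrt\lambda$ and $\theta\Phi\le2\varepsilon/\sqrt\lambda$. Theorem 1(a), applied with $\delta/C$ in place of $\delta$, gives $(\varepsilon,\delta)$-privacy.

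**Lower bound.** Put $K_1=\lceil8C_0\ln n\rceil$ and $p=1/(100\mu K_1^{11})$. Suppose that a $(1,1/n)$-private protocol has MSE $\alpha\le np/4$.

We first show, as in [5], that accuracy forces each message to nearly reveal its input. Draw the inputs uniformly at random. They remain independent given the public string $\omega$ and all the unshuffled messages. Therefore
$$\alpha\ge n\,\mathbb E\,\mathrm{Var}(x_1\mid y_1,\omega)\ge\frac n2\Pr[\hat x_1\ne x_1],$$
where $\hat x_1$ is the more likely value of $x_1$ given $y_1$ and $\omega$. So for some fixed $\omega$, the error probabilities $e_0$ and $e_1$ of this guess on inputs 0 and 1 are both at most $4\alpha/n\le p$.

Let $f$ be the affine function with $f(e_0)=p$ and $f(1-e_1)=1-p$. Its slope lies in $(0,1]$, so $f(0),f(1)\in[0,1]$. Replace each message by a bit that equals 1 with probability $f(\hat x)$, where $\hat x$ is the guess made from that message. This turns the randomizer into randomized response with flip probability $p$, and it commutes with shuffling. So this randomized response is $(1,1/n)$-private under $G$.

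Apply Proposition 4, with $\delta=1/n$, to a user $i$ who attains the minimum in the definition of $\mu$. Since $\theta\ge1/2$, we have $K\le K_1$.

In alternative (i), no bit of $E$ is flipped, except with probability $1/100$. The other inputs are known, so counting the ones in the guess for $g(E)$ reveals $x_i$.

In alternative (ii), test whether some bundle sum equals $r$. If $x_i=1$, this happens with probability at least $1-rp\ge0.99$. If $x_i=0$, it happens with probability at most $p+mp^r\le p+(\mu p)^r\le0.02$.

In both alternatives, including the failure of the rule, we guess $x_i$ with error at most $0.1$ for each of its values. This contradicts privacy, because $0.9>0.1e+1/4$. Hence $\alpha>np/4=\Omega(n/(\mu\ln^{11}n))$. □

### D.2 Proof of Corollary 3

For items 1 and 2, we compute $\mu(G)$ and apply Theorem 2. Let $H\le G$ be an $(m',r)$-bundle shuffle. Its nontrivial orbits have size $m'$, and it has an element of order 3 that moves exactly $3r$ users.

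1. The orbits of $G$ have size $m$, so $m'\le m$. Every element of order 3 in $G$ moves at least $3k$ users, so $r\ge k$. The pair $(m,k)$ occurs for every user. Hence $\mu(G)=m^{1/k}$.

2. Here $G$ is the wreath product $S_m\wr S_k$. The simple group $H$ acts on the $k$ groups of users either trivially or faithfully. In the first case, $m'\le m$. In the second, $m'\le k$, and an element of order 3 moves at least three whole groups, so $r\ge m$. Both $(m,1)$ and $(k,m)$ occur for every user. Hence $\mu(G)=\max(m,k^{1/m})$.

3. A solvable group contains no bundle shuffle. So Proposition 4 shows that, for both kinds of group, every user is exposed for every value of $p$. The argument for alternative (i) in Appendix C used only $\varepsilon',\delta'\le K^{-12}$, which gives the claim about randomized response. The argument for alternative (i) in Appendix D.1 remains valid with 1 in place of $\mu$, which gives MSE $\Omega(n/\ln^{11}n)$. Local randomized response gives the matching upper bound. □
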